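# Domain Adaptation with Low-Order Weight Ratios–When Can Quantity Compensate for Quality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a learner may hope to replace examples from the target distribution by more examples from a source distribution. Ben-David, Shalev-Shwartz and Urner showed that Nearest Neighbor can do this for Lipschitz labeling rules, if the source gives every box at least a fraction $C$ of its target weight. They asked which other algorithms and collections of sets have this property.

We study the boxes that constrain at most $k$ of $d$ binary features, with $k$ independent of $d$. This assumption allows source and target to have disjoint supports. We determine which classes of labeling rules can then be estimated on the target, among classes that contain the constant rules, and for learners that tolerate a small uniform perturbation of the rule. For every $C<1$, they are exactly the classes that are uniformly approximable by averages of decision trees of bounded depth. For these, least squares succeeds with $O(\log d)$ source examples and no target data. For all others, unlimited source data and unlabeled target data do not suffice. At $C=1$ the answer changes to polynomials of bounded degree.

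## Introduction

A learner is often trained on data from one distribution, the *source*, and then used on another, the *target*. This is the *Domain Adaptation* (DA) problem. Source examples tend to be cheap, so it is natural to ask whether enough of them can do the job of a target sample.

(Ben-David, Shalev-Shwartz, and Urner 2012) gave a positive answer for the Nearest Neighbor rule. They argued that a pointwise bound on the ratio of the two distributions is unrealistic and cannot be checked from samples. They therefore imposed the bound only on a collection of sets, the axis-aligned boxes. They asked whether other collections suit other algorithms, and left as their main open problem to find further algorithms for which quantity compensates for quality.

In high dimension, a bound on all boxes is still demanding. Small boxes fix every feature, and the resulting sample size is exponential in the dimension. A more modest assumption is that each combination of $k$ feature values is at least $C$ times as frequent in the source as in the target. We call this a weight ratio of *order $k$*. Every target point may then be new, although its small parts are familiar.

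Our main result, Theorem 16, says what can be learned under this assumption on $\{0,1\}^d$. The task is to estimate the labeling rule on the target, which also gives nearly Bayes-optimal classification. The class of rules must contain the constants, and the true rule may lie within a small tolerance of the class. The order and the tolerance may depend on the accuracy, but not on $d$.

- For any fixed $C<1$, learning is possible if and only if the rules are uniformly approximable by *forests*, that is, averages of decision trees, of bounded depth. Least squares over forests then succeeds in polynomial time from $O(\log d)$ source examples.
- For $C=1$, that is, exactly equal low-order marginals, learning is possible if and only if the rules are uniformly approximable by polynomials of bounded degree. Polynomial regression then succeeds from polynomially many source examples.

So two standard algorithms, neither of which looks at the target, learn every such class that any algorithm can learn. The answer is the same for $C=0.99$ as for $C=10^{-6}$, and it is strictly larger for $C=1$. Forests are also necessary and sufficient for an arbitrary collection of sets on a finite domain, when sets of small target weight are exempt from the ratio (Theorems 8 and 11).

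The positive results use standard tools, and the work lies in the converse. Duality turns a successful learner into functions that are small on one level set of the rule and large where the rule is far from that level. These functions can be arbitrarily large, so they do not approximate the rule. Lemma 14 shows that reading a bounded number of features makes enough of them bounded. The resulting forest depth is exponential in $k$ up to a logarithm in the exponent, and Theorem 17 shows that exponential depth can be necessary.

**Related work** Most DA guarantees fix a class of predictors and give a sufficient condition on the distributions. Examples are the class-dependent measures of (Ben-David et al. 2006) and (Hanneke and Kpotufe 2019), and the ratios of small balls in (Kpotufe and Martinet 2021). Under a pointwise ratio, (Ma, Pathak, and Wainwright 2023) obtain nearly optimal rates for kernel regression, and (Amortila, Cao, and Krishnamurthy 2024) treat rules that are uniformly close to a finite class. (Ben-David and Urner 2012) prove sample size lower bounds that persist under such a ratio. We fix the condition on the distributions and characterize the classes.

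Closer to our setting, (Dong and Ma 2023) give conditions under which additive models extrapolate from low-order marginals. (Klivans, Stavropoulos, and Vasilyan 2024) and (Goel et al. 2024) obtain transfer from low-degree moments, for classes with good polynomial approximations under the source. Our Theorem 9 is a simple instance of that idea.

Our converse draws on query complexity. (Bogdanov et al. 2016) show that a function has nearly the same mean under all pairs with equal low-order marginals exactly when it has low approximate degree. (Aaronson 2010) studies marginals that agree up to a factor, and (Göös et al. 2016) study the nonnegative sums of boxes that arise as their duals. Learnability gives a weaker hypothesis than equality of means, since it constrains only sources on which the rule is nearly constant. Lowering a degree by querying a small hitting set is a classical device (Nisan 1991). The idea of finding that set at a point where a polynomial is largest comes from (Kothari et al. 2026), who treat exact representations of Boolean functions. Lemma 13 is essentially due to (Anshu, Ben-David, and Kundu 2021).

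**Notation and basic definitions** The domain $\mathcal X$ is a finite set. A *labeling rule* is a function $l:\mathcal X\to[0,1]$, where $l(x)$ is the probability of label 1 at $x$. We assume *covariate shift*: the source $P_S$ and the target $P_T$ have marginals $D_S$ and $D_T$ and share one labeling rule. We write $\mathbb E_S$ and $\mathbb E_T$ for expectations over the marginals, and $\|g\|_T=\mathbb E_T|g|$. Two functions are *within $\tau$* of each other if they differ by at most $\tau$ at every point.

A *DA learner* receives labeled i.i.d. examples from $P_S$ and unlabeled i.i.d. examples from $D_T$, and outputs $h:\mathcal X\to[0,1]$. It is *conservative* if it ignores the unlabeled examples.

**Definition 1** (DA-learnability). A learner *$\epsilon$-solves* a class $\mathcal W$ of pairs $(P_S,P_T)$ if $\mathbb E\|h-l\|_T\le\epsilon$ for every pair in $\mathcal W$. Unless stated otherwise, the learner may use samples of any size.

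Thresholding $h$ at $1/2$ gives a classifier whose target error exceeds the Bayes error by at most $2\|h-l\|_T$.

## Assumptions on the distributions and the labels

### Weight ratios of low order

Let $\mathcal B$ be a collection of subsets of $\mathcal X$, closed under complements. Let $\mathcal B_k$ consist of the intersections of at most $k$ members of $\mathcal B$, including $\mathcal X$ itself. Throughout, $k\geq 1$. By *the cube* we mean $\mathcal X=\{0,1\}^d$, with $\mathcal B$ consisting of the sets $\{x_i=0\}$ and $\{x_i=1\}$. There we call the members of $\mathcal B_k$ *boxes*.

**Definition 2** (Weight ratio). Let $L$ be a class of labeling rules, $\tau,\eta\in[0,1]$ and $C\in(0,1]$. The class $\mathcal W(L,\tau,k,\eta,C)$ consists of the pairs whose labeling rule is within $\tau$ of a member of $L$, and for which

$$D_S(b)\ge C\,D_T(b)\quad\text{for all } b\in\mathcal B_k \text{ with } D_T(b)\ge\eta. \tag{1}$$

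Condition (1) is the $\eta$-weight ratio bound of (Ben-David, Shalev-Shwartz, and Urner 2012) for the collection $\mathcal B_k$. On the cube, with $\eta=0$ and $C=1$, it says that all marginals on $k$ coordinates are equal. Even this allows disjoint supports, as the uniform distributions on even and odd strings show when $k<d$.

**Definition 3** (Transfer). A sequence $(L_d)$ of classes on $\{0,1\}^d$ *transfers at ratio $C$* if for every $\epsilon>0$ there are $k$ and $\tau>0$ such that, for every $d$, some learner $\epsilon$-solves $\mathcal W(L_d,\tau,k,0,C)$.

### Forests and positive sums

**Definition 4.** A *tree of depth $t$* is a decision tree that tests membership in at most $t$ sets of $\mathcal B$ on each path and has leaf values in $[0,1]$. A *forest of depth $t$* is a convex combination of such trees. A *positive $k$-sum* is an expression $g=\sum_{b\in\mathcal B_k}w_b\mathbf 1_b$ with all $w_b\ge0$. Its *weight* is $\sum_b w_b$.

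The expected output of a randomized procedure that makes at most $t$ tests and returns a number in $[0,1]$ is a forest of depth $t$. If $f$ is such a forest, then $f$ and $1-f$ are positive $t$-sums of combined weight at most $2^t$. When positive sums are multiplied, their orders add and their weights multiply. On the cube, a positive $k$-sum is a polynomial of degree at most $k$.

### Two basic bounds

Condition (1) gives $D_T(b)\le D_S(b)/C+\eta$ for all $b\in\mathcal B_k$. Summing over $b$ yields the following.

**Observation 5.** *Under (1), a positive $k$-sum $g$ of weight $W$ satisfies $\mathbb E_Tg\le \mathbb E_Sg/C+\eta W$.*

Two $\{0,1\}$-valued trees of depth $t$ disagree on a disjoint union of at most $4^t$ members of $\mathcal B_{2t}$. Their disagreement on the target is therefore controlled by their disagreement on the source. For deterministic labels, the converse is also quick.

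**Observation 6.** *Let $L$ be a class of $\{0,1\}$-valued rules on the cube that contains both constants, and let $C<1$. If some learner $\epsilon$-solves $\mathcal W(L,0,k,0,C)$ with $\epsilon<1/2$, then every $l\in L$ is a tree of depth at most $(k/(1-C))^3$.*

*Proof.* Suppose that at some point $x$ there are $s\ge k/(1-C)$ disjoint sets of coordinates, each of which changes $l$ when flipped. Let $D_S$ be uniform on the $s$ flipped points and let $D_T$ be concentrated on $x$. A box in $\mathcal B_k$ that contains $x$ has source weight at least $1-k/s\ge C$. The rule $l$ and the constant $1-l(x)$ generate the same data but disagree at $x$, so the learner has error at least $1/2$ on one of them.

Hence the largest number of such sets, the block sensitivity of $l$, is below $k/(1-C)$. Decision tree depth is at most the cube of block sensitivity (Beals et al. 2001). □

For instance, majority requires an order linear in $d$. With noisy labels this argument is not enough. The rule $l(x)=\frac1d\sum_i x_i$ is far from every shallow tree, but it is a forest of depth one, and we show next that it transfers.

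## DA-learning with forests and polynomials

We start with a lemma that carries closeness on the source over to the target. It covers slightly more than forests, because we will use it again in Theorem 17.

**Lemma 7.** *Let $s\geq 1$ be an integer, and let $f=f_1/(f_0+f_1)$ and $h=h_1/(h_0+h_1)$, where $f_0,f_1,h_0,h_1$ are positive $t$-sums. Suppose that $f_0+f_1$ and $h_0+h_1$ have weight at most $W$, and that their $s$-th powers lie in $[1/2,2]$ everywhere. If (1) holds with $k=2ts$, then for every $\gamma>0$,*

$$\|f-h\|_T\le3\gamma+\frac{32}{C}\left(\frac{\mathbb E_S(f-h)^2}{\gamma^2}+2e^{-\gamma^2s}\right)+8\eta W^{2s}.$$

*Proof.* Define

$$\Phi=\sum_{\substack{0\le u,v\le s\\|u-v|>2\gamma s}}\binom su\binom sv f_1^uf_0^{s-u}h_1^vh_0^{s-v}.$$

This is a positive $k$-sum of weight at most $W^{2s}$. At each point,

$$\Phi=(f_0+f_1)^s(h_0+h_1)^s\,\Pr\big[|\xi-\zeta|>2\gamma s\big],$$

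where $\xi\sim\mathrm{Bin}(s,f)$ and $\zeta\sim\mathrm{Bin}(s,h)$ are independent. By Hoeffding's inequality, $\xi-\zeta$ deviates from its mean by $\gamma s$ or more with probability at most $\theta=2e^{-\gamma^2s}$. We may assume $\theta\le1/2$, since otherwise the claim is trivial.

It follows that $\Phi\ge1/8$ where $|f-h|\ge3\gamma$, that $\Phi\le4\theta$ where $|f-h|\le\gamma$, and that $\Phi\le4$ everywhere. Therefore

$$\|f-h\|_T\le3\gamma+8\,\mathbb E_T\Phi,\qquad \mathbb E_S\Phi\le4\theta+4\,\mathbb E_S(f-h)^2/\gamma^2.$$

Observation 5 completes the proof. □

On the source we use a standard consequence of symmetrization and contraction (Bartlett and Mendelson 2002). Consider a class of functions bounded by $R\ge1$, with Rademacher complexity at most $\rho$ on $m$ points. Let $h$ minimize the squared loss on $m$ source examples over the class, up to an additive $1/\sqrt m$. Then $\mathbb E\,\mathbb E_S(h-l)^2\le\mathbb E_S(f-l)^2+O(R\rho+1/\sqrt m)$ for every $f$ in the class. If $f$ is within $\tau$ of $l$, this gives

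$$\mathbb E\,\mathbb E_S(h-f)^2\le4\tau^2+O(R\rho+1/\sqrt m). \tag{2}$$

**Theorem 8.** *Let $F_t$ be the class of forests of depth $t\geq1$, and let $V$ be the VC dimension of the $\{0,1\}$-valued trees of depth $t$. Given $\epsilon,C\in(0,1]$, set*

$$s=\Big\lceil\frac{64}{\epsilon^2}\ln\frac{512}{C\epsilon}\Big\rceil,\qquad k=2ts,\qquad \eta=\frac{\epsilon}{64\cdot2^k},\qquad\tau=\frac{\sqrt{C\epsilon^3}}{256}.$$

*Least squares over $F_t$, with $m=O(V/(C^2\epsilon^6))$ source examples, $\epsilon$-solves $\mathcal W(F_t,\tau,k,\eta,C)$. On the cube, $V\le2^t\log_2(2d)$ and the learner runs in time polynomial in $m$ and $(2d)^t$.*

*Proof.* The class $F_t$ is the convex hull of the $\{0,1\}$-valued trees, so (2) holds with $R=1$ and $\rho=O(\sqrt{V/m})$. Let $f\in F_t$ be within $\tau$ of $l$. Apply Lemma 7 with $\gamma=\epsilon/8$, $W=2^t$, $f_1=f$, $f_0=1-f$, and likewise for $h$. We get

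$$\mathbb E\|h-l\|_T\le\tau+3\gamma+\frac{128\tau^2}{C\gamma^2}+\frac{O(\sqrt{V/m})}{C\gamma^2}+\frac{64}{C}e^{-\gamma^2s}+8\eta2^k.$$

Each of the five terms other than $3\gamma$ is at most $\gamma$, so the total is at most $\epsilon$.

On the cube there are at most $(2d)^{2^t}$ trees with values in $\{0,1\}$, which bounds $V$. The Frank–Wolfe method, a form of boosting, reaches accuracy $1/\sqrt m$ in $O(\sqrt m)$ steps (Jaggi 2013). Each step optimizes a linear function over trees, which can be done by dynamic programming over $\mathcal B_t$. □

Since $\eta$ does not depend on $d$, the assumption can also be checked cheaply on the cube. For fixed $t,\epsilon,C$, the weights of all boxes in $\mathcal B_k$ can be estimated to within $C\eta/10$ from $O(\log d)$ unlabeled examples of each distribution.

**Theorem 9.** *On the cube, let $l$ be within $\tau\le1$ of a polynomial $f$ of degree at most $t$. Suppose that $\mathbb E_Sq^2\ge C\,\mathbb E_Tq^2$ for all polynomials $q$ of degree at most $t$. (This holds with $C=1$ when the marginals on $2t$ coordinates are equal.) Then a conservative least squares learner with $m$ examples achieves*

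$$\mathbb E\|h-l\|_T\le\tau+\sqrt{\big(4\tau^2+O((d+1)^t/\sqrt m)\big)/C}.$$

*Proof.* Run least squares over the polynomials of degree at most $t$ whose Fourier coefficients have Euclidean norm at most 2. By Parseval's identity this class contains $f$. Bound (2) holds with $R=2(d+1)^{t/2}$ and $\rho=R/\sqrt m$. Apply the assumption to $q=h-f$, and then use Jensen's inequality. Clipping $h$ to $[0,1]$ can only reduce the error. □

## The limits of DA-learning

We now show that nothing beyond these two families can be learned. The first step turns a learner into functions that separate the levels of a rule.

**Lemma 10.** *Let $L$ contain all constant rules, and suppose that some learner $\epsilon$-solves $\mathcal W(L,\tau,k,\eta,C)$, where $0<\tau\le\epsilon\leq1$. Put $\gamma=12\epsilon/(1-C)$ if $C<1$, and $\gamma=12\epsilon$ if $C=1$. Let $N=\lfloor1/\tau\rfloor+1$ and $a_j=(j-1)\tau$. Then for every $l\in L$ there are functions $g_1,\dots,g_N$ such that, at every $x$,*

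$$\min_j|g_j(x)|\le\tfrac14,\qquad\text{and}\qquad |g_j(x)|<1\ \Rightarrow\ |l(x)-a_j|<\gamma. \tag{3}$$

*If $C<1$, they are positive $k$-sums, of weight at most $1/\eta$ when $\eta>0$. If $C=1$, they are linear combinations of indicators of members of $\mathcal B_k$.*

*Proof.* Fix $j$, and let $Z=\{|l-a_j|\le\tau\}$ and $F=\{|l-a_j|\ge\gamma\}$. These sets are disjoint. Every value of $l$ is within $\tau$ of some $a_j$, so it suffices to find $g$ with $0\le g\le1/4$ on $Z$ and $g\ge1$ on $F$. If $F$ or $Z$ is empty, take $g=0$ or $g=1$, respectively.

Let $\alpha=(1-C)/4$ if $C<1$, and $\alpha=1/4$ if $C=1$, so that $\alpha\gamma=3\epsilon$. We claim that (1) fails for every pair

$$D_S=P,\qquad D_T=(1-\alpha)P'+\alpha Q, \tag{4}$$

where $P,P'$ are distributions on $Z$ and $Q$ is a distribution on $F$. Indeed, let $l'$ equal $a_j$ on $Z$ and $l$ elsewhere. Then $l'$ is within $\tau$ of $l$, and it generates the same data as the constant rule $a_j$. But $\|l'-a_j\|_T\ge3\epsilon$, so the learner cannot have error at most $\epsilon$ on both.

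*Case $C<1$.* Suppose that $Q(b)\le4P(b)+\eta$ for all $b\in\mathcal B_k$, and take $P'=P$. Then $D_T(b)\le(1+3\alpha)P(b)+\alpha\eta$. Whenever $D_T(b)\ge\eta$, this gives

$$P(b)\ge\frac{1-\alpha}{1+3\alpha}D_T(b)\ge(1-4\alpha)D_T(b)=C\,D_T(b),$$

contrary to the claim. Hence $\max_b\,(Q(b)-4P(b))>\eta$ for all $P$ and $Q$.

By the minimax theorem, there is a positive $k$-sum $u$ of weight 1 with $u(x)-4u(z)>\eta$ for all $x\in F$ and $z\in Z$. Take $g=u/\min_Fu$.

*Case $C=1$.* Represent a distribution by the vector of its weights on $\mathcal B_k$. By the claim, the sources and the targets in (4) form disjoint compact convex sets. Separating them gives a linear combination $g$ of indicators with

$$\max_Zg<\tfrac34\min_Zg+\tfrac14\min_Fg.$$

Add a constant so that $\min_Zg=0$. Then $\min_Fg>0$, and we rescale it to 1. □

When $\eta>0$, these functions have bounded weight and can be evaluated by sampling. This settles the problem for every collection of sets.

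**Theorem 11.** *Let $\mathcal X$ be any finite domain and $\mathcal B$ any collection closed under complements. Under the hypotheses of Lemma 10, with $C<1$ and $\eta>0$, every $l\in L$ is within $24\epsilon/(1-C)$ of a forest of depth $O\big(k\,\tau^{-1}\eta^{-2}\log(2/\tau)\big)$.*

*Proof.* We may assume $\gamma<1$. We use only the implication in (3), the bound $\min_jg_j<1/2$, and a bound $W\geq1$ on the weights. Here $W=1/\eta$.

To estimate $g_j(x)$, draw $r=\lceil8W^2\ln(2N/\gamma)\rceil$ sets with probabilities proportional to their coefficients. Multiply the fraction of them that contain $x$ by the weight of $g_j$. Output the $a_j$ whose estimate is smallest. This takes at most $Nkr$ tests.

By Hoeffding's inequality, with probability at least $1-\gamma$ all estimates have error below $1/4$. The chosen index then has $g_j(x)<1$, so $|l(x)-a_j|<\gamma$. The expected output is therefore within $2\gamma$ of $l$. □

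For $\eta=0$ there is no bound on the weights, and we must use the structure of the cube. A *subcube* is obtained by fixing some coordinates. Given a point $y$ of a subcube and a vector $p\ge0$ indexed by its free coordinates, write $|p|=\sum_ip_i$ and

$$\Omega(y,p)=\Big\{z\text{ in the subcube}:\sum_{i:\,z_i\ne y_i}p_i\le1\Big\}.$$

The next two lemmas relate the behavior of a polynomial on such a neighborhood to its behavior on a subcube.

**Lemma 12.** *Let $g$ have degree at most $\kappa\geq1$, and let $|g|\le K$ on $\Omega(y,p)$. Let $I=\{i:p_i>1/(2\kappa)\}$. Then $|I|\le2\kappa|p|$, and $|g(x)|\le(4\kappa|p|+3)^\kappa K$ at every $x$ in the subcube that agrees with $y$ on $I$.*

*Proof.* The bound on $|I|$ is immediate. Split the other free coordinates into blocks, closing a block as soon as its $p$-mass exceeds $1/(2\kappa)$. There are $q\le2\kappa|p|+1$ blocks, each of mass at most $1/\kappa$.

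For $u\in\{0,1\}^q$, let $G(u)$ be the value of $g$ at the point that follows $x$ on the blocks selected by $u$ and follows $y$ elsewhere. Then $G$ has degree at most $\kappa$, and $|G(u)|\le K$ whenever $u$ has at most $\kappa$ ones. By inclusion–exclusion, each coefficient of degree $i$ has absolute value at most $2^iK$. Hence

$$|g(x)|=|G(1,\dots,1)|\le K\sum_{i\le\kappa}\binom qi2^i\le(2q+1)^\kappa K.\qquad\square$$

The proof of the next lemma follows (Anshu, Ben-David, and Kundu 2021).

**Lemma 13.** *Let $g$ have degree at most $\kappa$, with $|g|\le1$ on a subcube. For every point $y$ of the subcube and every $\theta>0$, there is $p$ with $|p|\le72\kappa^2/\theta$ such that $|g-g(y)|\le\theta$ on $\Omega(y,p)$.*

*Proof.* Assume $y=0$ and write $g$ in multilinear form, so that $|g|\le1$ also on the solid cube. Call a set $A$ of coordinates *raising* if $g(\mathbf 1_A)>g(0)+\theta$. Consider the least total mass of a nonnegative vector that gives mass at least 1 to each raising set. By linear programming duality it equals $M/n$, for some list $A_1,\dots,A_M$ of raising sets, with repetitions, that covers each coordinate at most $n$ times.

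Let $r=\lceil\pi\sqrt n/2\rceil\le3\sqrt n$ and $\beta=1-\cos(\pi/r)\le2/n$. With $T_r$ the Chebyshev polynomial, set $\psi(v)=(1-T_r(1-\beta v))/2$. Then $\psi$ maps $[0,n]$ into $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. For $u\in\{0,1\}^M$, let $G(u)$ be the value of $g$ at the point whose $i$-th coordinate is $\psi(\sum_{j:\,i\in A_j}u_j)$.

Let $\varphi(\lambda)$ be the mean of $G$ on independent Bernoulli($\lambda$) bits. This polynomial has degree at most $\kappa r$ and is bounded by 1 on $[0,1]$. Markov's inequality for polynomials gives

$$M\theta\le\sum_j\big(g(\mathbf 1_{A_j})-g(0)\big)=\varphi'(0)\le2(\kappa r)^2\le18\kappa^2n.$$

So mass $18\kappa^2/\theta$ suffices for the raising sets. Do the same for $-g$, add the two vectors and double the result. Every set that changes $g$ by more than $\theta$ now has mass at least 2. □

We come to the main lemma.

**Lemma 14.** *Let $g_1,\dots,g_N$ be polynomials of degree at most $k$ on $\{0,1\}^d$, with $\min_j|g_j|\le1/4$ everywhere. There is a number $\Delta$, depending only on $N$ and $k$, and a decision tree of depth at most $\Delta$, with the following property. Each leaf has a set $U$ of indices such that, throughout the leaf,*

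$$\max_{j\in U}|g_j|\le\Delta\qquad\text{and}\qquad\min_{j\in U}|g_j|<\tfrac12.$$

*If the $g_j$ are positive $k$-sums, one can take $\Delta=(2Nk)^{O(k)}$.*

*Proof.* We build the tree in rounds. On the current subcube $Y$ we maintain decompositions $g_j=u_j+v_j$, where $|u_j|\le W_j$ and $v_j$ has degree at most $k_j\le k$ in the free coordinates. Initially $u_j=0$, $W_j=0$ and $k_j=k$.

Let $U=\{j:k_j=0\}$. We stop if every point of $Y$ has some $j\in U$ with $|g_j|<1/2$. Otherwise there is $y_0\in Y$ with $|g_j(y_0)|\ge1/2$ for all $j\in U$, and we use the following.

*Claim. There are $j^*\notin U$, $y\in Y$ and $p$ such that $|g_{j^*}|\le K$ on $\Omega(y,p)$, where $K$ and $|p|$ are bounded in terms of $N$, $k$ and $W=\max(1,W_1,\dots,W_N)$. For positive sums, one can take $K=1/2$ and $|p|\le4N^2k$.*

*The construction, given the claim.* Lemma 12 gives a set $I$ of at most $2k|p|$ coordinates such that $|g_{j^*}|\le K':=(4k|p|+3)^kK$ at all points of $Y$ that agree with $y$ on $I$. Let $v'(x)$ be the value of $v_{j^*}$ after the coordinates of $x$ in $I$ are reset to those of $y$. Then $|v'|\le K'+W_{j^*}$ on $Y$.

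Add $v'$ to $u_{j^*}$, subtract it from $v_{j^*}$, and query the coordinates in $I$. In $v_{j^*}-v'$, the monomials of $v_{j^*}$ that avoid $I$ cancel, and the others lose a free variable. So in every branch we may lower $k_{j^*}$ by one and replace $W_{j^*}$ by $2W_{j^*}+K'$.

When $U$ contains all indices, the stopping condition holds. Hence there are at most $Nk$ rounds, and the depth and all the $W_j$ are bounded in terms of $N$ and $k$. At a leaf, discard from $U$ every $j$ with $|g_j|\ge1/2$ throughout the leaf. For the remaining $j\in U$, the function $v_j$ is constant, so $|g_j|\le1/2+2W_j$.

For positive sums, the depth is at most $8N^3k^3$. Each $W_j$ is updated at most $k$ times, so $W_j\le2^k(16N^2k^2+3)^k$. This gives the stated $\Delta$.

*Proof of the claim for positive sums.* List the indices outside $U$ as $j_1,\dots,j_s$. For $0\le r\le s$, put $\theta_r=\frac12-\frac r{8N}$ and

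$$E_r=\{z\in Y:\ g_j(z)\ge\theta_r\text{ for all }j\in U\cup\{j_1,\dots,j_r\}\}.$$

Then $y_0\in E_0$, while $E_s$ is empty because $\theta_s>1/4$. Choose $r$ and $y$ with $y\in E_{r-1}$ and $E_r=\emptyset$. Let $j^*=j_r$ and $J=U\cup\{j_1,\dots,j_{r-1}\}$.

For $j\in J$, let $p_{ji}$ be the fraction of $g_j(y)$ that comes from boxes constraining the free coordinate $i$. Set $p_i=4N\sum_{j\in J}p_{ji}$, so that $|p|\le4N^2k$. For $z\in\Omega(y,p)$ and $j\in J$,

$$g_j(z)\ge\Big(1-\frac1{4N}\Big)g_j(y)\ge\theta_r.$$

Since $z\notin E_r$, it follows that $0\le g_{j^*}(z)<1/2$.

*Proof of the claim in general.* For $j\in U$, the function $g_j$ differs from $u_j$ by a constant. Apply Lemma 13 to each such $u_j/W$ at $y_0$, with $\theta=1/(8W)$, and add the resulting vectors. We obtain $p^0$ with $|p^0|\le576Nk^2W$, such that $|g_j|\ge3/8$ on $\Omega(y_0,p^0)$ for all $j\in U$. Consequently,

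$$\text{every }z\in\Omega(y_0,p^0)\text{ has some }j\notin U\text{ with }|g_j(z)|\le\tfrac14. \tag{5}$$

For $j\notin U$ define

$$A_j=\prod_{i\notin U,\ i\ne j}(1+g_i^2),$$

a polynomial of degree at most $\kappa=2Nk$. Let $I_0=\{i:2p^0_i>1/(2\kappa)\}$, and let $Y_0$ be the subcube of $Y$ that agrees with $y_0$ on $I_0$. Choose $j^*\notin U$ and $y\in Y_0\cap\Omega(y_0,2p^0)$ to maximize $A_{j^*}(y)$, and call the maximum $M\geq1$.

Lemma 12, applied in $Y_0$, shows that $A_j\le\Lambda M$ on all of $Y_0$ for every $j\notin U$, where $\Lambda=(8\kappa|p^0|+3)^\kappa$. Now apply Lemma 13 in $Y_0$ to $A_{j^*}/(\Lambda M)$ at $y$, with $\theta=1/(2\Lambda)$. It gives $p^1$ with $|p^1|\le144\kappa^2\Lambda$, such that $A_{j^*}\ge M/2$ on $Y_0\cap\Omega(y,p^1)$.

Set $p=2p^0+p^1+2\cdot\mathbf 1_{I_0}$, and let $z\in\Omega(y,p)$. Then $z\in Y_0\cap\Omega(y,p^1)$. The $p^0$-distances from $z$ to $y$ and from $y$ to $y_0$ are each at most $1/2$, so $z\in\Omega(y_0,p^0)$. With $j$ as in (5),

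$$\big(1+g_{j^*}(z)^2\big)\frac M2\le\big(1+g_{j^*}(z)^2\big)A_{j^*}(z)=\big(1+g_j(z)^2\big)A_j(z)\le2\Lambda M.$$

The claim follows with $K=2\sqrt\Lambda$. □

**Theorem 15.** *Let $L$ be a class on the cube that contains all constant rules. Suppose that some learner $\epsilon$-solves $\mathcal W(L,\tau,k,0,C)$, where $0<\tau\le\epsilon\le1$.*

1. *If $C<1$, every $l\in L$ is within $24\epsilon/(1-C)$ of a forest of depth $(2k/\tau)^{O(k)}$.*
2. *If $C=1$, every $l\in L$ is within $24\epsilon$ of a polynomial whose degree is bounded in terms of $k$, $\tau$ and $\epsilon$ alone.*

*Proof.* Take $\gamma$ and $g_1,\dots,g_N$ from Lemma 10, and the tree from Lemma 14. We may assume $\gamma<1$.

Let $C<1$. At a leaf, remove from each $g_j$, $j\in U$, the boxes that miss the leaf. Each remaining box covers at least a $2^{-k}$ fraction of the leaf. Averaging $g_j\le\Delta$ over the leaf shows that the remaining weight is at most $2^k\Delta$. After reaching the leaf, run the procedure of Theorem 11 on the indices in $U$, with $W=2^k\Delta$. Its expected output is within $2\gamma$ of $l$. Since $N\le2/\tau$ and $\gamma>\tau$, the total depth is $(2k/\tau)^{O(k)}$.

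Let $C=1$. On the compact set $\{u\in[-\Delta,\Delta]^U:\min_j|u_j|\le1/2\}$, the function

$$\Psi_U(u)=\frac{\sum_{j\in U}a_j\max(0,1-|u_j|)}{\sum_{j\in U}\max(0,1-|u_j|)}$$

is continuous. By (3), $\Psi_U((g_j)_{j\in U})$ is within $\gamma$ of $l$ on the leaf. By the Weierstrass theorem, $\Psi_U$ is within $\gamma$ of a polynomial. There are at most $2^N$ sets $U$, so the degrees of these polynomials are bounded in terms of $k,\tau,\epsilon$. Substitute the $g_j$, multiply by the indicator of the leaf, which has degree at most $\Delta$, and sum over the leaves. The result is within $2\gamma$ of $l$. □

Combining the two directions gives the characterization.

**Theorem 16.** *For each $d$, let $L_d$ be a class of labeling rules on $\{0,1\}^d$ that contains all constant rules.*

1. *Let $0<C<1$. Then $(L_d)$ transfers at ratio $C$ if and only if for every $\epsilon>0$ there is $t$ such that every rule in every $L_d$ is within $\epsilon$ of a forest of depth $t$. In that case, for each fixed accuracy, a conservative polynomial-time learner succeeds with $O(\log d)$ examples, even with some $\eta>0$ that is independent of $d$.*
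2. *The sequence $(L_d)$ transfers at ratio 1 if and only if for every $\epsilon>0$ there is $t$ such that every rule in every $L_d$ is within $\epsilon$ of a polynomial of degree at most $t$. In that case, for each fixed accuracy, a conservative learner succeeds with $d^{O(1)}$ examples.*

*Proof.* Decreasing $\tau$ only shrinks $\mathcal W$, so in Definition 3 we may assume $\tau\le\epsilon$. Necessity then follows from Theorem 15, since $\epsilon$ is arbitrary.

For sufficiency in part 1, the tolerance $\tau$ in Theorem 8 does not depend on $t$. Choose $t$ so that all rules are within $\tau/2$ of $F_t$. Then $\mathcal W(L_d,\tau/2,k,\eta,C)\subseteq\mathcal W(F_t,\tau,k,\eta,C)$. For part 2, argue in the same way with Theorem 9, taking $\tau=\epsilon/4$ and $k=2t$. □

**Remark 1:** The two answers differ. For $x,y\in\{\pm1\}^n$ and the orthogonal Walsh–Hadamard matrix $H$, the rule $(1+x^\top Hy/n)/2$ is quadratic. Estimating it to a small constant accuracy takes $n^{\Omega(1)}$ randomized queries (Aaronson 2010), whereas a forest of depth $t$ can be estimated with $O(t)$ queries. Together with the constants, this rule transfers at ratio 1 and at no smaller ratio.

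**Remark 2:** For $C<1$, the pairs used in Lemma 10 also satisfy $D_T\ge C\,D_S$ pointwise. So the answer is still forests if every box in $\mathcal B_k$ is assumed to have source and target weights within, say, one percent of each other.

**Remark 3:** The converse also applies to classification, if $L$ is closed under label noise, that is, under $l\mapsto a(1-l)+a'l$ for all $a,a'\in[0,1]$. Suppose the learner only guarantees an expected classification error within $\epsilon$ of the Bayes error. In Lemma 10, use the two rules $\frac12\pm\frac12(l'-a_j)$. They generate the same data, and the two excess errors of any classifier add up to at least $\alpha\gamma=3\epsilon$. The rest is unchanged.

**Remark 4:** In Theorems 11 and 15, a bound on the sample size can replace the tolerance. Suppose the learner handles only $\tau=0$, but uses $m$ source examples. In Lemma 10, define the grid and $Z$ with $\min(\epsilon,1/(2m))$ in place of $\tau$, and compare $l$ itself with $a_j$. The two samples are within total variation distance $1/2$, so the argument goes through with $\gamma$ doubled.

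For deterministic labels, Observation 6 bounds the depth by a polynomial in $k$. We end by showing that for noisy labels the exponential growth in Theorem 15 cannot be avoided.

**Theorem 17.** *For all $\epsilon,C\in(0,1)$ there are $c$, $m$ and $\tau>0$ with the following property. For every $r\ge1$ there is a rule $l$ on some cube such that, with $L$ consisting of $l$ and the constants,*

1. *a conservative learner with $m$ examples $\epsilon$-solves $\mathcal W(L,\tau,cr,0,C)$;*
2. *every forest within $1/4$ of $l$ has depth at least $2^{(r-1)/2}$.*

*Proof.* Take $s$ and $\tau$ as in Theorem 8. A point of the cube consists of blocks $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^r$ and bits $z_{ij}$, for $1\le i,j\le n$. Given strings $\sigma_{ij}\in\{0,1\}^r$, call $(i,j)$ *matched* if $x_i\oplus y_j=\sigma_{ij}$.

For fixed $x,y$ and independent uniform strings $\sigma_{ij}$, the number of matched pairs is $\mathrm{Bin}(n^2,2^{-r})$. It lies outside $(1\pm\frac1{2s})n^22^{-r}$ with probability at most $2\exp(-n^22^{-r}/(12s^2))$. There are $2^{2rn}$ choices of $x,y$. For large $n$ we can therefore fix the strings so that the count is in this range for all $x,y$.

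Let $l$ be the average of $z_{ij}$ over the matched pairs. For $v\in\{0,1\}$, let $f_v$ be $2^r/n^2$ times the number of matched pairs with $z_{ij}=v$. These are positive $(2r+1)$-sums, $l=f_1/(f_0+f_1)$, and $(f_0+f_1)^s\in[1/2,2]$. Constant rules also have such a representation, so Lemma 7 applies to any two members of $L$, with order $2(2r+1)s\le6sr$. The class $L$ has Rademacher complexity $O(1/\sqrt m)$. The calculation in Theorem 8, for least squares over $L$ and $\eta=0$, proves part 1 with $c=6s$.

For part 2, draw $x,y$ uniformly, and let $z^*$ be the indicator of the matched pairs. Then $l(x,y,0)=0$ and $l(x,y,z^*)=1$. A tree of depth $t$ gives the same output at both points unless, on input $(x,y,0)$, it reads $z_{ij}$ for a matched pair.

Run the tree on that input. Reveal a whole block when one of its bits is read, and reveal $x_i$ and then $y_j$ when $z_{ij}$ is read. At most $t$ blocks of each kind are revealed. Each new block is uniform given the past, so it matches each earlier block of the other kind with probability $2^{-r}$. The two outputs therefore differ with probability at most $t^22^{-r}$. The values of a forest within $1/4$ of $l$ differ by at least $1/2$ at the two points. Hence $t^22^{-r}\ge1/2$. □

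## Conclusion and Open Questions

We asked when source examples can replace target examples, if the two distributions are compared only on combinations of a bounded number of binary features. For classes that contain the constants, and with a small tolerance in the labeling rule, there are two answers. A weight ratio below 1 supports exactly the rules approximable by shallow forests. Equal marginals support exactly the rules approximable by low-degree polynomials. In both cases a conservative least squares learner suffices, and unlabeled target data does not enlarge the set of learnable classes.

Several questions remain. Our degree bound for $C=1$ is independent of the dimension but very large, and we do not know whether it can be made polynomial in $k$. The sample size in Theorem 8 grows as $1/C^2$, which we have not tried to optimize. Finally, for $\eta=0$ our converse uses the whole binary cube. It would be interesting to find the corresponding characterization for real-valued features, or for rules that are defined only on a subset of the cube.

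## References

Aaronson, S. 2010. BQP and the polynomial hierarchy. In *STOC*.

Amortila, P.; Cao, T.; and Krishnamurthy, A. 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*.

Anshu, A.; Ben-David, S.; and Kundu, S. 2021. On query-to-communication lifting for adversary bounds. In *CCC*.

Bartlett, P. L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *Journal of the ACM* 48(4).

Ben-David, S., and Urner, R. 2012. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*.

Ben-David, S.; Blitzer, J.; Crammer, K.; and Pereira, F. 2006. Analysis of representations for domain adaptation. In *NIPS*.

Ben-David, S.; Shalev-Shwartz, S.; and Urner, R. 2012. Domain adaptation–can quantity compensate for quality? In *ISAIM*.

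Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Dong, K., and Ma, T. 2023. First steps toward understanding the extrapolation of nonlinear models to unseen domains. In *ICLR*.

Goel, S.; Shetty, A.; Stavropoulos, K.; and Vasilyan, A. 2024. Tolerant algorithms for learning with arbitrary covariate shift. In *NeurIPS*.

Göös, M.; Lovett, S.; Meka, R.; Watson, T.; and Zuckerman, D. 2016. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45(5).

Hanneke, S., and Kpotufe, S. 2019. On the value of target data in transfer learning. In *NeurIPS*.

Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*.

Klivans, A.; Stavropoulos, K.; and Vasilyan, A. 2024. Testable learning with distribution shift. In *COLT*.

Kothari, R.; Kovacs-Deak, M.; Wang, D.; and Yang, R. Z. 2026. Rational degree is polynomially related to degree. arXiv preprint.

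Kpotufe, S., and Martinet, G. 2021. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics* 49(6).

Ma, C.; Pathak, R.; and Wainwright, M. J. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics* 51(2).

Nisan, N. 1991. CREW PRAMs and decision trees. *SIAM Journal on Computing* 20(6).
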